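# Positivity Halves the Order of Interactions in a Counting Process with Many Weakly Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a counting process whose intensity is linear in all the interactions of order at most $m$ among $d$ covariates, for fixed $m\ge2$. There are of order $d^m$ coefficients, and we assume neither sparsity nor known signs. We show that the nonnegativity of the intensity lowers the number of events needed to order $d^r$, where $r=\lfloor m/2\rfloor$. The covariates must be weakly dependent in the cross section, and each must have some idiosyncratic variation. Their dynamics, including feedback from past events, are otherwise unrestricted.

With $n\ge d^r$ expected events, an estimator with no tuning parameter has relative in sample $L_1$ error at most $\min\{(d^r/n)^{1/4}+n^{-\beta},(d^m/n)^{1/2}\}$, up to logarithms, where $\beta>0$ depends only on $m$. We prove a lower bound of the same form for independent covariates that are refreshed often enough. The two bounds agree up to logarithms for all $n\ge d$ when $m=2,3$. When $m\ge4$, they agree if $d^r\le n\le d^{r+c}$ for some $c>0$, or if $n\ge d^{m+1}$. The main step is a dimension free approximation of nonnegative polynomials by polynomials in a few polynomials of half the degree. The estimator requires an exhaustive search. Least squares under a positivity constraint does not attain the threshold $d^r$ when $m\ge4$.

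**Key Words:** High dimensional model, interactions, intensity, minimax rate, nonnegative polynomial.

**JEL Codes:** C13, C14, C55.

## 1 Introduction

The intensity of a counting process cannot be negative. Mucciante and Sancetta (2022) turn this into a statistical resource. They model trade arrivals by an intensity that is linear in many order book variables. Under eigenvalue conditions, they show that least squares needs no penalty when the coefficients are sparse and their signs are known. Sparsity and known signs are hypotheses, while nonnegativity of the intensity is a fact. This paper asks how much regularization the fact provides by itself.

The question matters most when the covariates interact. The impact of a volume imbalance may depend on the spread, and both may depend on the state of a related market. The number of coefficients then grows quickly, and there is little prior information on their signs.

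We choose the unit of time so that the sample period is $[0,1]$. Let $N$ be a counting process with intensity $\lambda^*$, so that $M(t):=N(t)-\int_0^t\lambda^*(s)ds$ is a martingale. Let $Z(t)\in[0,1]^d$ be a predictable vector of covariates. Fix a measurable map $\psi:[0,1]\to[-1,1]^L$, such as a polynomial or spline basis, and collect the transformed covariates in
$$x=x(z):=(\psi(z_1),\dots,\psi(z_d))\in\mathbb R^p,\qquad p:=dL.$$
Let $\mathcal M_m$ be the linear span of the constant and of the products of at most $m$ entries of $x$ that belong to distinct covariates. We regard its elements both as functions of $z$ and as polynomials on $\mathbb R^p$. The model is
$$\lambda^*(t)=f^*(Z(t)),\qquad f^*\in\mathcal M_m. \tag{1}$$
The role of the sample size is played by $n:=\mathbb EN(1)$. Throughout, $m\ge2$ and $L$ are fixed, $d\ge m$, and
$$r:=\lfloor m/2\rfloor .$$

Counting parameters suggests that $n$ must exceed $d^m$. We show that the threshold is $d^r$ when the covariates are weakly dependent and have idiosyncratic variation. For example, all two way and three way interactions can then be estimated from about $d$ events.

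### 1.1 Remarks on the Model Restrictions

Model (1) is linear in its coefficients, and it allows for an intercept and for nonlinear impacts. The coefficients can all be nonzero and of either sign. The covariates can be functions of past events, as is the case for smoothed durations and trade imbalances.

We do not bound the ratio of the largest value of the intensity to its mean. This ratio can diverge with $d$, which is appropriate for events that arrive in bursts.

We leave aside the additive case $m=1$. There, nonnegativity on the whole cube bounds the $\ell_1$ norm of the coefficients, and the problem is of a familiar type.

### 1.2 Contributions and Relation to Other Work

The first contribution is an approximation theorem (Theorem 1). Under the two conditions on the covariates, every nonnegative element of $\mathcal M_m$ with mean one is close to a polynomial in a few polynomials of degree at most $r$. With $O(k)$ polynomials of degree $r$, and a number of lower degree ones that is polynomial in $k$, the $L_2$ error is $k^{-1/2}$ up to logarithms. The bound does not depend on $d$.

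The second contribution is the resulting rate of convergence (Theorem 2), together with a lower bound for independent covariates that are refreshed often enough (Theorem 3). In that setting, and up to logarithms, relative accuracy $\epsilon$ requires $d^r/\epsilon^4$ events whenever $d$ exceeds a power of $1/\epsilon$. For $m=2,3$ we obtain the rate at every sample size $n\ge d$. We also show that least squares under a positivity constraint can diverge far above the threshold when $m\ge4$ (Proposition 1).

Meinshausen (2013), Slawski and Hein (2013) and Mucciante and Sancetta (2022) study regularization by sign constraints on the coefficients. Slawski et al. (2015) do the same for positive semidefinite matrices. Gaïffas and Guilloux (2012), Hansen et al. (2015) and Sancetta (2018) control the size of the coefficients of high dimensional intensities by penalties or constraints. In all these papers the restriction is stated on the coefficients. We only use the sign of the function.

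The closest mathematical results concern polynomials that are bounded on both sides. Eskenazis and Ivanisvili (2022) show that bounded polynomials of fixed degree on $\{-1,1\}^d$ can be learned from $O(\log d)$ examples. Eskenazis et al. (2023) show that their metric entropy is of order $\log d$. Corollary 1 is a counterpart for polynomials that are bounded on one side only, where the answer is a power of $d$.

For $m=2$, the spectral bound that we need is essentially contained in the work of Nemirovski et al. (1999) and Charikar and Wirth (2004) on quadratic forms over the cube. That route does not extend directly to higher degrees, where nonnegative polynomials are far more numerous than sums of squares (Blekherman, 2006). De and Servedio (2014) and Kane (2017) write general polynomials in terms of a few regular ones, and we borrow the idea of measuring structure by the singular values of coefficient tensors. In their decompositions the inner polynomials can have full degree.

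Our estimator is of a known type. It combines the minimum distance method of Yatracos (1985) with the description lengths of Barron and Cover (1991); see Birgé (2007) for related constructions for Poisson processes. The lower bound uses Assouad's method. The new arguments are Lemmas 3 and 4.

Section 2 defines the estimator and states the assumptions and results. Section 3 discusses what is left open, and Section 4 concludes. Proofs are in Section A.1.

## 2 Assumptions and Results

### 2.1 The Estimation Problem

We measure the performance of an estimator $\hat\lambda$ by
$$\mathcal R(\hat\lambda):=\frac1n\,\mathbb E\int_0^1|\hat\lambda(t)-\lambda^*(t)|\,dt .$$
For integers $k_1\ge1$ and $k_2\ge0$, consider functions of the form
$$g=Q(P_1,\dots,P_{k_1},R_1,\dots,R_{k_2}). \tag{2}$$
Here $Q$ is a polynomial of degree at most $m$, the $P_i$ are polynomials in $x$ of degree at most $r$, and the $R_i$ are polynomials in $x$ of degree at most $r-1$. The total number $D$ of coefficients is at most a constant times
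$$k_1d^r+k_2d^{r-1}+(k_1+k_2)^m. \tag{3}$$

For each integer $b\ge1$, restrict the coefficients to multiples of $2^{-b}$ in $[-2^b,2^b]$, and give the resulting functions the weight $\Delta(g):=6bD$. Let $\mathcal G$ list all these functions, over all $k_1,k_2,b$, once for each representation. There are at most $e^{3bD}$ of them for each triple, and $3bD\ge k_1+k_2+b+1$. Hence
$$\sum_{g\in\mathcal G}e^{-\Delta(g)}\le1. \tag{4}$$

For $g,h\in\mathcal G$, let $s_{g,h}(t)$ be the sign of $g(Z(t))-h(Z(t))$, and define
$$\delta(g,h):=\int_0^1s_{g,h}(t)\,[g(Z(t))dt-dN(t)],\qquad w(g):=3\sqrt{\Delta(g)(N(1)+\Delta(g))},$$
$$\operatorname{crit}(g):=w(g)+\sup_{h\in\mathcal G}\{\delta(g,h)-w(h)\}.$$
This criterion is finite and nonnegative. Let $\hat g$ be the first element of $\mathcal G$ whose criterion is within one of the infimum. The estimator is
$$\hat\lambda(t):=\hat g(Z(t)). \tag{5}$$
It contains a complexity term, but nothing that the user has to tune. Taking its positive part can only reduce the error.

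### 2.2 Assumptions

Define the mean occupation measure of the covariates by
$$\pi(B):=\mathbb E\int_0^11\{Z(t)\in B\}\,dt.$$
When $Z$ is stationary, this is its marginal law. We write $\mathbb E_\pi$ for expectation under $\pi$. Then $n=\mathbb E_\pi f^*$, and $f^*\ge0$ holds $\pi$-almost everywhere because $\lambda^*$ is an intensity.

For a polynomial $h$ on $\mathbb R^p$ of degree at most $m$, let $\nabla^jh$ be the array of its derivatives of order $j$. With $\|\cdot\|$ denoting the Euclidean norm of an array, define
$$\|h\|_\nabla^2:=\sum_{j=0}^m\|\mathbb E_\pi\nabla^jh(x)\|^2 .$$

**Assumption 1** *(Model Assumption) The process $N$ has the intensity (1), where $Z$ is predictable.*

**Assumption 2** *(Idiosyncratic Variation) There is a random element $W$ such that, under $\pi$, the covariates $Z_1,\dots,Z_d$ are independent given $W$. For every $i$, the eigenvalues of $\operatorname{Var}(\psi(Z_i)\mid W)$ are almost surely at least $\phi>0$.*

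**Assumption 3** *(Weak Dependence) There is a constant $\kappa$ such that $\|h(x)\|_{L_2(\pi)}\le\kappa\|h\|_\nabla$ for every polynomial $h$ on $\mathbb R^p$ of degree at most $m$.*

The symbols $\lesssim$, $\gtrsim$, $C$ and $c$ refer to positive constants that depend only on $m$, $L$, $\phi$ and $\kappa$.

### 2.3 Remarks on the Assumptions

**Assumption 1.** The dynamics of $Z$ enter the other two assumptions only through $\pi$. We do not need stationarity, ergodicity or mixing, and the estimator does not use $\pi$.

**Assumption 2.** This plays the role of a lower bound on the smallest eigenvalue of the covariance matrix. If the entries of $\psi$ sum to one, one of them should be dropped.

Some condition on the covariates is needed. Suppose that they are the dummies of $m$ independent and uniform categorical variables, with $d/m$ levels each. Then $\mathcal M_m$ contains every function on $(d/m)^m$ cells, and positivity does not reduce the size of the problem.

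**Assumption 3.** For linear $h$, this bounds the largest eigenvalue of the covariance matrix of $x$. It holds whenever the law of $x$ satisfies a Poincaré inequality with a bounded constant. To see this, apply that inequality successively to $h$ and its derivatives, as in Adamczak and Wolff (2015).

Assumption 3 also holds for independent covariates, whether discrete or continuous. Indeed, the Efron–Stein inequality and a Taylor expansion in each $\psi(Z_i)$ give $\operatorname{Var}_\pi(h)\lesssim\sum_{j\ge1}\mathbb E_\pi\|\nabla^jh\|^2$. The claim follows by induction on the degree.

For a dependent example, let $Z_i=(W_i+U_i)/2$. The $U_i$ are independent uniforms, independent of $W$. The vector $W$ has uniform marginals and a Gaussian copula whose correlation matrix has bounded operator norm, such as a geometrically decaying Toeplitz matrix. With $\psi(z)=(z,\dots,z^L)$, Assumption 2 follows by compactness. Assumption 3 holds because $x$ is a Lipschitz function of a standard Gaussian vector.

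### 2.4 Results

Define
$$\ell_k:=(2+\log k)^{m/2},\qquad \gamma:=\begin{cases}1,&m\le3,\\17m,&m\ge4.\end{cases}$$

#### 2.4.1 Approximation

**Theorem 1** *Suppose that $\pi$ satisfies Assumptions 2 and 3. Let $f\in\mathcal M_m$ be nonnegative $\pi$-almost everywhere, with $\mathbb E_\pi f=1$. For every integer $k\ge1$ there is a function $g$ of the form (2), with $k_1\lesssim k$ and $k_2\lesssim k^\gamma$, such that*
$$\|f-g\|_{L_2(\pi)}\lesssim\frac{\ell_k}{\sqrt k}.$$
*If $m\le3$, we can take $k_2=0$. All the coefficients in (2) are at most $C(dk)^{8m}$ in absolute value.*

The reason for the half degree is the following. Split the argument of $f$ into groups. Positivity implies that the part of $f$ that is odd in every group is dominated by the part that is even in every group. A monomial of the even part can involve at most $r$ groups. Hence, an interaction among more than $r$ groups is dominated by a sum of functions of at most $r$ groups each. The proof shows that this forces the interaction to factorize approximately.

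#### 2.4.2 Rates of Convergence

For $\beta>0$, define
$$\rho(\beta):=\min\left\{\left(\frac{d^r}{n}\right)^{1/4}+n^{-\beta},\ \left(\frac{d^m}{n}\right)^{1/2}\right\}.$$

**Theorem 2** *Under Assumptions 1, 2 and 3, if $n\ge d^r$, the estimator (5) satisfies*
$$\mathcal R(\hat\lambda)\lesssim(\log nd)^{m/2}\,\rho\left(\frac1{2\gamma m+2}\right).$$

**Theorem 3** *Let $\pi$ be any product measure that satisfies Assumption 2 with $W$ constant, and let $n\ge1$. Suppose that $Z$ is exogenous and constant on each of $n_Z$ intervals of equal length, with values drawn independently from $\pi$. If $n_Z\ge C(n+d^r)$, then every estimator $\tilde\lambda$ satisfies*
$$\sup\mathcal R(\tilde\lambda)\gtrsim\min\left\{1,\rho\left(\frac1{2m+2}\right)\right\}.$$
*The supremum is over the nonnegative $f^*\in\mathcal M_m$ with $\mathbb E_\pi f^*=n$.*

For $m=2,3$ the exponents in the two theorems coincide. In the setting of Theorem 3, and up to logarithms, the minimax rate is therefore as follows.

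| Order | Number of events | Rate |
|---|---|---|
| $m=2$ | $d\le n\le d^3$ | $(d/n)^{1/4}$ |
| $m=2$ | $n\ge d^3$ | $(d^2/n)^{1/2}$ |
| $m=3$ | $d\le n\le d^2$ | $(d/n)^{1/4}$ |
| $m=3$ | $d^2\le n\le d^4$ | $n^{-1/8}$ |
| $m=3$ | $n\ge d^4$ | $(d^3/n)^{1/2}$ |

For $m\ge4$, put $\beta=1/(2\gamma m+2)$. Up to logarithms, the rate is $(d^r/n)^{1/4}$ when $d^r\le n\le d^{r/(1-4\beta)}$, and it is $(d^m/n)^{1/2}$ when $n\ge d^{m+1}$. The exponent $1/2$ in Theorem 1 cannot be raised for any $m$, since otherwise the proof of Theorem 2 would contradict Theorem 3.

If $\pi$ is known, the threshold has no logarithmic factor.

**Corollary 1** *Suppose that $\pi$ satisfies Assumptions 2 and 3. For every $k\ge1$, the functions $f$ of Theorem 1 can be covered by*
$$\exp\{C(kd^r+k^\gamma d^{r-1}+k^{\gamma m})(2+\log k)\}$$
*balls in $L_2(\pi)$ of radius $C\ell_k/\sqrt k$. There is an estimator, depending on $\pi$, whose risk under Assumption 1 goes to zero uniformly if $n/d^r\to\infty$. In the setting of Theorem 3, this condition is also necessary.*

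#### 2.4.3 Least Squares

A natural extension of the estimator of Mucciante and Sancetta (2022) minimizes
$$\int_0^1f(Z(t))^2dt-2\int_0^1f(Z(t))\,dN(t) \tag{10}$$
over all nonnegative $f\in\mathcal M_m$. It can fail even in an orthonormal design with constant intensity.

**Proposition 1** *Let $\psi(z)=2z-1$, let $Z$ be a deterministic path that spends equal time at each point of $\{0,1\}^d$, and let $f^*\equiv n$. Let $\check f$ minimize (10) over the $f\in\mathcal M_m$ that are nonnegative on $\{0,1\}^d$. If $n\to\infty$ and $n/d^{2r-1}\to0$, then $n^{-1}\int_0^1|\check f(Z(t))-n|\,dt\to\infty$ in probability.*

For $m=4$, constrained least squares thus needs at least of order $d^3$ events, while $n/d^2\to\infty$ suffices for the estimator of Corollary 1.

## 3 Scope and Limitations

For $m\ge4$, our bounds do not match when $d^{r/(1-4\beta)}<n<d^{m+1}$. The gap is in the exponent of the term that does not depend on $d$. Theorem 2 has $1/(34m^2+2)$ and Theorem 3 has $1/(2m+2)$. We do not know the correct value.

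The estimator (5) shows what is statistically possible, but it is not a practical algorithm. We do not know whether the same rates can be attained in polynomial time for every $m$.

Assumption 3 excludes pervasive factors, such as equicorrelated covariates. The loss is computed along the observed path, and an out of sample bound would need conditions on the dynamics of $Z$. We have not tracked the dependence of the constants on $m$ and $L$.

## 4 Conclusion

For weakly dependent covariates with idiosyncratic variation, the nonnegativity of an intensity is a strong restriction. It implies that a model with interactions of order $m$ is close to one driven by a few polynomials of degree $\lfloor m/2\rfloor$. The number of events needed for estimation is that of a model of half the order, with no hypothesis on sparsity or signs. From four way interactions onwards, imposing positivity on least squares is not enough to obtain this gain.

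## References

Adamczak, R. and P. Wolff (2015) Concentration Inequalities for Non-Lipschitz Functions with Bounded Derivatives of Higher Order. Probability Theory and Related Fields 162, 531-586.

Barron, A.R. and T.M. Cover (1991) Minimum Complexity Density Estimation. IEEE Transactions on Information Theory 37, 1034-1054.

Birgé, L. (2007) Model Selection for Poisson Processes. IMS Lecture Notes Monograph Series 55, 32-64.

Blekherman, G. (2006) There Are Significantly More Nonnegative Polynomials than Sums of Squares. Israel Journal of Mathematics 153, 355-380.

Charikar, M. and A. Wirth (2004) Maximizing Quadratic Programs: Extending Grothendieck's Inequality. Proceedings of FOCS 2004.

De, A. and R.A. Servedio (2014) Efficient Deterministic Approximate Counting for Low-Degree Polynomial Threshold Functions. Proceedings of STOC 2014. arXiv:1311.7178.

Eskenazis, A. and P. Ivanisvili (2022) Learning Low-Degree Functions from a Logarithmic Number of Random Queries. Proceedings of STOC 2022.

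Eskenazis, A., P. Ivanisvili and L. Streck (2023) Low-Degree Learning and the Metric Entropy of Polynomials. Discrete Analysis 2023:17.

Gaïffas, S. and A. Guilloux (2012) High-Dimensional Additive Hazards Models and the Lasso. Electronic Journal of Statistics 6, 522-546.

Hansen, N.R., P. Reynaud-Bouret and V. Rivoirard (2015) Lasso and Probabilistic Inequalities for Multivariate Point Processes. Bernoulli 21, 83-143.

Kane, D. (2017) A Structure Theorem for Poorly Anticoncentrated Polynomials of Gaussians and Applications to the Study of Polynomial Threshold Functions. Annals of Probability 45, 1612-1679.

Lust-Piquard, F. (1986) Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. Comptes Rendus de l'Académie des Sciences de Paris 303, 289-292.

Meinshausen, N. (2013) Sign-Constrained Least Squares Estimation for High-Dimensional Regression. Electronic Journal of Statistics 7, 1607-1631.

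Mucciante, L. and A. Sancetta (2022) Estimation of a High Dimensional Counting Process Without Penalty for High Frequency Events. Econometric Theory.

Nemirovski, A., C. Roos and T. Terlaky (1999) On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center. Mathematical Programming 86, 463-473.

O'Donnell, R. (2014) Analysis of Boolean Functions. Cambridge: Cambridge University Press.

Pisier, G. (1981) Remarques sur un Résultat Non Publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980-1981, Exposé 5. Palaiseau: École Polytechnique.

Pisier, G. (2003) Introduction to Operator Space Theory. Cambridge: Cambridge University Press.

Sancetta, A. (2018) Estimation for the Prediction of Point Processes with Many Covariates. Econometric Theory 34, 598-627.

Slawski, M. and M. Hein (2013) Non-Negative Least Squares for High-Dimensional Linear Models: Consistency and Sparse Recovery without Regularization. Electronic Journal of Statistics 7, 3004-3056.

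Slawski, M., P. Li and M. Hein (2015) Regularization-Free Estimation in Trace Regression with Symmetric Positive Semidefinite Matrices. arXiv:1504.06305.

Tsybakov, A.B. (2009) Introduction to Nonparametric Estimation. New York: Springer.

Yatracos, Y.G. (1985) Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. Annals of Statistics 13, 768-774.

# Supplementary Material

## A.1 Proofs

A tensor of order $j$ is an array indexed by $\{1,\dots,p\}^j$. We call its $j$ indices modes, and $\operatorname{Sym}$ is the average over all permutations of the modes. For a set $I$ of modes, $G_I$ is the matrix obtained from $G$ by indexing the rows by the modes in $I$ and the columns by the others. If $A$ is a tensor on a set of modes, $G(A,\cdot)$ is its contraction with $G$ over those modes.

For matrices, $\|\cdot\|_{op}$ is the operator norm and $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. A polynomial is multilinear if it has degree at most one in each variable. Its coefficient norm is the Euclidean norm of its coefficients.

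### A.1.1 Preliminary Results

We use two classical inequalities for independent uniform signs $\varepsilon_i$. The first is hypercontractivity (O'Donnell, 2014, Theorems 9.21 and 9.22). If $h$ is a polynomial of degree at most $s$ in the signs, and $q\ge2$, then
$$\|h\|_{L_q}\le q^{s/2}\|h\|_{L_2},\qquad\|h\|_{L_2}\le e^s\|h\|_{L_1}. \tag{A.1}$$
By Minkowski's inequality, the first bound also holds for the Euclidean norm of a vector of polynomials.

The second is the noncommutative Khintchine inequality (Lust-Piquard, 1986; Pisier, 2003, Section 9.8). For matrices $A_i$ and $q\ge2$,
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\,\max\Big\{\Big\|\Big(\sum_iA_iA_i'\Big)^{1/2}\Big\|_{S_q},\Big\|\Big(\sum_iA_i'A_i\Big)^{1/2}\Big\|_{S_q}\Big\}. \tag{A.2}$$
The two norms on the right are those of the matrices obtained by joining the index $i$ to the columns and to the rows.

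**Lemma 1** *Suppose that Assumption 3 holds. If $h_1,\dots,h_s$, $s\le m$, are tensor valued polynomials whose degrees sum to at most $m$, then $\|h_1\otimes\dots\otimes h_s\|_{L_2(\pi)}\lesssim\prod_a\|h_a\|_\nabla$. The coefficients of a polynomial $h$ of degree at most $m$ are at most $Cd^{m/2}\|h\|_\nabla$ in absolute value.*

**Proof.** Applied to each entry, Assumption 3 extends to tensor valued polynomials. In particular, $\|\nabla^ih\|_{L_2(\pi)}\le\kappa\|h\|_\nabla$ for every $i$. By the Leibniz rule and the Cauchy–Schwarz inequality, $\|h_1\otimes h_2\|_\nabla\lesssim\|h_1\|_\nabla\|h_2\|_\nabla$. The first claim follows by induction and Assumption 3.

The same bound on the derivatives gives a point $x_0\in[-1,1]^p$ at which they all have norm at most $C\|h\|_\nabla$. A Taylor expansion around $x_0$ gives the second claim. ■

**Lemma 2** *Let $F$ be a multilinear polynomial of degree at most $m$ that is nonnegative on $[-1,1]^p$, with $F(0)=1$. Let $1\le j\le m$ and $T:=\nabla^jF(0)$. Then $\|T\|\lesssim1$. Moreover, there is a multilinear polynomial $\Phi$ in $y^1,\dots,y^j\in\mathbb R^p$ such that*
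$$|T(y^1,\dots,y^j)|\le\Phi(y^1,\dots,y^j)\qquad\text{on }[-1,1]^{jp}. \tag{A.23}$$
*It has degree at most $m$ and coefficient norm at most $C$, and it is even in each block $y^i$.*

**Proof.** The polynomial $\tilde F(y):=F((y^1+\dots+y^j)/j)$ is multilinear and nonnegative on the cube. Under uniform signs its $L_1$ norm is $\tilde F(0)=1$. By (A.1), its coefficient norm is at most $e^m$. Its part that is linear in every block is $j^{-j}T(y^1,\dots,y^j)$, so $\|T\|\lesssim1$.

Let $\sigma_1,\dots,\sigma_j$ be uniform signs, and set
$$F_e(y):=\mathbb E\tilde F(\sigma_1y^1,\dots,\sigma_jy^j),\qquad F_o(y):=\mathbb E\,\sigma_1\cdots\sigma_j\tilde F(\sigma_1y^1,\dots,\sigma_jy^j).$$
Positivity gives $|F_o|\le F_e$ on the cube. The homogeneous part of degree $j$ of $F_o$ is $j^{-j}T$.

Choose distinct $t_1,\dots,t_m\in(0,1]$ and constants $c_l$ such that $\sum_lc_lt_l^s=1\{s=j\}$ for $s=1,\dots,m$. Then $T(y)=j^j\sum_lc_lF_o(t_ly)$. We can take $\Phi(y):=j^j\sum_l|c_l|F_e(t_ly)$. ■

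### A.1.2 The Derivatives of a Nonnegative Polynomial

The next lemma is the core of the argument. We evaluate (A.23) at a random point chosen so that $T$ has a large mean and $\Phi$ does not.

**Lemma 3** *Let $T$ be as in Lemma 2, with $j>r$, and let $k\ge1$. Suppose that $G$ is a tensor of order $j$ with $\|G\|^2\le k$, and that for every set $I$ of modes containing mode 1,*
$$\|G_I\|_{op}\le1\ \text{ if }|I|=r,\qquad\|G_I\|_{op}\le k^{-1/2}\ \text{ if }|I|<r.$$
*Then $\langle T,G\rangle\lesssim\ell_k$.*

**Proof.** *Step 1: the random point.* Let $\varepsilon^1,\dots,\varepsilon^j$ be independent vectors of uniform signs, and put
$$v:=G(\cdot,\varepsilon^2,\dots,\varepsilon^j)\in\mathbb R^p.$$
For $S\subset\{2,\dots,j\}$, write $\varepsilon^S:=(\varepsilon^i)_{i\in S}$ and define
$$\Sigma_S:=\mathbb E[vv'\mid\varepsilon^S],\qquad\Sigma:=\sum_{|S|=r-1}\Sigma_S .$$
We have $\Sigma_S=\Gamma_S\Gamma_S'$, where $\Gamma_S$ is $G$ contracted with $\varepsilon^S$, viewed as a matrix with rows indexed by mode 1. Applying (A.2) once for each mode in $S$ gives
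$$(\mathbb E\|\Gamma_S\|_{S_q}^q)^{1/q}\lesssim q^{|S|/2}\max_{S'\subset S}\|G_{\{1\}\cup S'}\|_{S_q}.$$

Note that $\|G_I\|_{S_q}^q\le\|G_I\|_{op}^{q-2}k$. Taking $q=4$ we obtain
$$\mathbb E\|\Sigma_S\|^2\lesssim1\qquad\text{if }|S|<r-1. \tag{A.24}$$
Taking $q=q_0:=2+\log k$ we obtain
$$(\mathbb E\|\Sigma\|_{op}^{q_0/2})^{1/q_0}\lesssim q_0^{(r-1)/2}. \tag{A.25}$$

Let $t:=c_0/\ell_k$, for a small constant $c_0\le1$ to be chosen. With $(\cdot)_+$ denoting the positive part of a symmetric matrix, define
$$H:=\mathrm{Id}-(\mathrm{Id}-t^2\Sigma)_+^{1/2},\qquad u:=tv-H\varepsilon^1,\qquad y^1:=\frac{\varepsilon^1+u}{2}.$$
The matrix $H$ does not depend on $\varepsilon^1$, and $0\preceq H^2\preceq H\preceq t^2\Sigma$. The random point is $y:=(y^1,\varepsilon^2,\dots,\varepsilon^j)$. Averaging first over $\varepsilon^1$,
$$\mathbb ET(y)=\tfrac t2\langle T,G\rangle. \tag{A.26}$$

*Step 2: the point is in the cube with high probability.* Let $s_i^2:=\mathbb Ev_i^2$. Then $s_i\le\|G_{\{1\}}\|_{op}\le1$ and $\sum_is_i^2\le k$. By (A.1), $\|v_i\|_{L_q}\le q^{(m-1)/2}s_i$.

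Conditioning on $H$ and using $(H^2)_{ii}\le t^2\Sigma_{ii}$ and Jensen's inequality,
$$\|(H\varepsilon^1)_i\|_{L_q}\le\sqrt q\,t\,\|\Sigma_{ii}\|_{L_{q/2}}^{1/2}\lesssim\sqrt q\,t\,\|v_i\|_{L_q}.$$
Hence
$$\|u_i\|_{L_q}\lesssim tq^{m/2}s_i\qquad(q\ge2). \tag{A.27}$$

Let $\Omega$ be the event that $\max_i|u_i|\le1$ and $t^2\|\Sigma\|_{op}\le1$. By Markov's inequality with exponent $q_0$, (A.25) and (A.27) give $\Pr(\Omega^c)\le2k(Cc_0)^{q_0}$. We fix $c_0$ so that $\Pr(\Omega^c)\le k^{-4m}$. By (A.27), every fixed $L_q$ norm of $\|u\|$ is at most a constant times $\sqrt k$.

Let $h$ be a multilinear polynomial of degree at most $m$ and coefficient norm at most $C$. A Taylor expansion in the first block around $\varepsilon^1/2$ gives
$$h(y)=\sum_{l=0}^m\langle h_l(\varepsilon),u^{\otimes l}\rangle, \tag{A.28}$$
where the $h_l$ are tensor valued polynomials in the signs with $\mathbb E\|h_l\|^2\lesssim1$. By (A.1) and Hölder's inequality, $\|h(y)\|_{L_2}\lesssim k^{m/2}$.

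We apply this to $T$ and $\Phi$. Since (A.23) holds at $y$ on $\Omega$, we deduce that
$$\mathbb ET(y)\le\mathbb E\Phi(y)+C. \tag{A.29}$$

*Step 3: the mean of $\Phi$.* The monomials of $\Phi$ that do not involve the first block have total expectation $\Phi(0)\lesssim1$. For $S\subset\{2,\dots,j\}$, let $\Phi_S$ collect the monomials that involve exactly the blocks in $\{1\}\cup S$. Each of these blocks has degree at least two, so $\Phi_S=0$ unless $|S|\le r-1$. There are two cases.

**Case I: $|S|=r-1$.** Since $m\le2r+1$, each block has degree exactly two. Thus $\Phi_S(y)=(y^1)'By^1$, where $B=B(\varepsilon^S)$ has zero diagonal and $\mathbb E\|B\|^2\lesssim1$. Moreover, $\mathbb E[B\mid\varepsilon^{S'}]=0$ whenever $S'$ does not contain $S$. It follows that
$$\mathbb E\langle B,\Sigma\rangle=\mathbb E\langle B,\Sigma_S\rangle=\mathbb E\langle B,vv'\rangle.$$
On the other hand,
$$4\,\mathbb E[y^1(y^1)'\mid\varepsilon^2,\dots,\varepsilon^j]=\mathrm{Id}-t^2\Sigma+t^2vv'+(t^2\Sigma-\mathrm{Id})_+ .$$
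The first term is orthogonal to $B$. The second and third cancel in expectation, which is the purpose of $H$. The fourth vanishes on $\Omega$. Therefore
$$|\mathbb E\Phi_S(y)|\le\mathbb E\big[\|B\|\operatorname{tr}(\Sigma)1_{\Omega^c}\big]\lesssim k\Pr(\Omega^c)^{1/2}\lesssim1.$$

**Case II: $|S|<r-1$.** Expand $h=\Phi_S$ as in (A.28). Each $h_l$ depends only on $(\varepsilon^1,\varepsilon^S)$, and $\mathbb Eh_0=0$. Resample the blocks outside $\{1\}\cup S$, and mark the resulting quantities with a tilde. By conditional independence and the Cauchy–Schwarz inequality,
$$|\mathbb E\langle h_l,u^{\otimes l}\rangle|^2\lesssim\mathbb E\big\|\mathbb E[u^{\otimes l}\mid\varepsilon^1,\varepsilon^S]\big\|^2=\mathbb E\langle u,\tilde u\rangle^l. \tag{A.30}$$

Let $\Xi:=vv'+\Sigma$ and $Y:=\operatorname{tr}(\Xi\tilde\Xi)$. We have
$$\mathbb E[\Xi\mid\varepsilon^S]=\Sigma_S+\sum_{|S'|=r-1}\Sigma_{S\cap S'}.$$
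Hence (A.24) gives $\mathbb EY=\mathbb E\|\mathbb E[\Xi\mid\varepsilon^S]\|^2\lesssim1$. Since $Y$ is a nonnegative polynomial of bounded degree in the signs, (A.1) shows that all its fixed moments are bounded.

Now write
$$\langle u,\tilde u\rangle=t^2\langle v,\tilde v\rangle-t(\tilde Hv+H\tilde v)'\varepsilon^1+(\varepsilon^1)'H\tilde H\varepsilon^1 .$$
Given all the signs other than $\varepsilon^1$, this is a polynomial of degree two in $\varepsilon^1$. Its conditional second moment is at most a constant times
$$\langle v,\tilde v\rangle^2+v'\tilde H^2v+\tilde v'H^2\tilde v+(\operatorname{tr}H\tilde H)^2+\operatorname{tr}(H^2\tilde H^2)\lesssim Y+Y^2,$$
where we used $H^2\preceq H\preceq\Sigma$. By (A.1), applied conditionally, the right hand side of (A.30) is bounded. Thus $|\mathbb E\Phi_S(y)|\lesssim1$.

We have shown that $\mathbb E\Phi(y)\lesssim1$. The lemma follows from (A.26) and (A.29). ■

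By duality, Lemma 3 says that each mode of $T$ belongs, approximately, to a factor of order at most $r$. We now obtain this for all the modes at once, while keeping the number of factors of order $r$ proportional to $k$.

Let $V$ be a finite set of unit tensors of order $r$, closed under permutations of the modes. An *atom* is a tensor product over the cells of a partition of the modes. Each factor either belongs to $V$, or has order less than $r$ and norm at most one. Let $\mathcal A_j$ be the absolutely convex hull of the atoms of order $j$, with $\mathcal A_0:=[-1,1]$. This set is invariant under permutations of the modes.

**Lemma 4** *Let $F$ be as in Lemma 2, and let $k\ge1$ be an integer. There is a set $V$ with $|V|\lesssim k$ such that, for every $j\le m$, the tensor $\nabla^jF(0)$ is within distance $C\ell_k/\sqrt k$ of $Ck^{8m}\mathcal A_j$.*

**Proof.** For $j\le r$, it suffices to include in $V$ the permutations of $\nabla^rF(0)$, normalized, if this tensor is not zero. Fix $j>r$ and let $T:=\nabla^jF(0)$.

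*Step 1: one mode at a time.* Fix a mode $i$. Lemma 3 holds with $i$ in place of mode 1, and it bounds $T$ on an intersection of balls. The polar of that intersection is the convex hull of the polars. Hence $T=E+\sum_IT^I$, where the sum is over $I\ni i$ with $|I|\le r$, and
$$k^{1/2}\|E\|+\sum_{|I|=r}\|(T^I)_I\|_{S_1}+k^{-1/2}\sum_{|I|<r}\|(T^I)_I\|_{S_1}\lesssim\ell_k .$$

Keeping the $s$ largest singular values of a matrix leaves a Euclidean error of at most $s^{-1/2}$ times its $S_1$ norm. We keep $k$ singular values when $|I|=r$, and $k^2$ when $|I|<r$. This gives
$$T=\sum_{a=1}^{n_i}A_a\otimes B_a+E',\qquad n_i\lesssim k^2,\qquad\sum_a\|B_a\|\lesssim\ell_k\sqrt k,\qquad\|E'\|\lesssim\frac{\ell_k}{\sqrt k}.$$
Each $A_a$ is a unit tensor on a set of modes $I_a\ni i$ with $|I_a|\le r$. At most $Ck$ of them have order $r$. We put these and their permutations in $V$, for every $i$ and $j$.

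*Step 2: combining the modes.* Let $\Pi_a$ be the orthogonal projection $G\mapsto A_a\otimes G(A_a,\cdot)$. Let $\bar\Pi_i$ be the average of the $n_i$ projections associated with mode $i$. Put $s:=k^4$ and $U_i:=(\mathrm{Id}-\bar\Pi_i)^s$, so that $0\preceq U_i\preceq\mathrm{Id}$. Since $\Pi_a\preceq n_i\bar\Pi_i$,
$$\|U_i\Pi_a\|_{op}^2\le n_i\|U_i\bar\Pi_iU_i\|_{op}\le n_i\max_{0\le\tau\le1}\tau(1-\tau)^{2s}\le\frac{n_i}s\lesssim k^{-2}.$$
As $\Pi_a$ fixes $A_a\otimes B_a$, Step 1 gives $\|U_iT\|\lesssim\ell_k/\sqrt k$.

Define $O:=(\mathrm{Id}-U_1)\cdots(\mathrm{Id}-U_j)$. By telescoping,
$$\|T-OT\|\le\sum_i\|U_iT\|\lesssim\ell_k/\sqrt k .$$
It remains to show that $OT\in Ck^{8m}\mathcal A_j$.

We have $\mathrm{Id}-U_i=\sum_{l<s}\bar\Pi_i(\mathrm{Id}-\bar\Pi_i)^l$. Hence $O$ is a sum of $s^j$ operators, each of which is an average of words. A *word* is a product of at most $js$ letters, each of the form $\Pi_a$ or $\mathrm{Id}-\Pi_a$. A word *covers* a mode if the mode belongs to $I_a$ for one of its letters of the form $\Pi_a$. The words in the expansion of $O$ cover every mode.

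*Step 3: the image of a word.* We claim the following. Let $J$ be a set of modes, let $A$ be a tensor on $J$ with $\|A\|\le1$, and let $\omega$ be a word that covers every mode outside $J$. Then
$$(\omega T)(A,\cdot)\in\|T\|(js)^{j-|J|}\mathcal A_{j-|J|}. \tag{A.31}$$
We use induction on $j-|J|$. When this is zero, the claim holds because $\|\omega\|_{op}\le1$.

Otherwise, read $\omega$ from the left, and let $\omega'$ be what remains after removing the current letter. If the letter has $I_a\subset J$, it is a self-adjoint projection acting only on modes in $J$. We transfer it to $A$, whose norm does not increase, and continue with $\omega'$.

If $I_a\not\subset J$, consider the term $(\Pi_a\omega'T)(A,\cdot)$. Write the singular value decomposition $A_a=\sum_l\sigma_l\xi_l\otimes\zeta_l$, with $\xi_l$ on $I_a\cap J$ and $\zeta_l$ on $I_a\setminus J$. Then
$$(\Pi_a\omega'T)(A,\cdot)=\sum_l\sigma_l\,\zeta_l\otimes(\omega'T)\big(A_a\otimes A(\xi_l,\cdot),\cdot\big),$$
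and $\sum_l\sigma_l\|A(\xi_l,\cdot)\|\le1$ by the Cauchy–Schwarz inequality.

If $I_a\cap J$ is empty, there is a single term, with $\zeta_1=A_a$. Otherwise every $\zeta_l$ has order less than $r$. In both cases $\zeta_l$ is an admissible factor of an atom. The word $\omega'$ covers every mode outside $J\cup I_a$. By the induction hypothesis, the term belongs to $\|T\|(js)^{j-|J|-1}\mathcal A_{j-|J|}$.

If the letter is $\Pi_a$, this term is all that is left, and we stop. If it is $\mathrm{Id}-\Pi_a$, we subtract the term and continue with $(\omega'T)(A,\cdot)$. The covering property guarantees that we eventually stop. We collect at most $js$ terms, which proves (A.31).

Taking $J$ empty gives $OT\in Cs^{2j}\mathcal A_j\subset Ck^{8m}\mathcal A_j$. ■

### A.1.3 Proof of Theorem 1

The map $h\mapsto(\mathbb E_\pi\nabla^jh)_{j\le m}$ is triangular. It is therefore a bijection between polynomials of degree at most $m$ and sequences of symmetric tensors. For a tensor $A$ of order $j$, let $P_A$ be the polynomial of degree at most $j$ with $\nabla^jP_A=\operatorname{Sym}A$ and $\mathbb E_\pi\nabla^iP_A=0$ for $i<j$. Then $\|P_A\|_\nabla\le\|A\|$.

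Let $\mathcal P$ consist of the constant one and of the products $\prod_aP_{A_a}$ such that $\bigotimes_aA_a$ is an atom of order at most $m$. By Lemma 1, the elements of $\mathcal P$ have $L_2(\pi)$ norm at most $C$.

**Lemma 5** *Suppose that Assumption 3 holds. If $h$ has degree at most $m$ and $\mathbb E_\pi\nabla^jh\in\mathcal A_j$ for every $j\le m$, then $h$ belongs to $C$ times the absolutely convex hull of $\mathcal P$.*

**Proof.** We use induction on the degree $j$ of $h$, the case $j=0$ being clear. Consider an atom $\bigotimes_aA_a$ of order $j$, with factors of orders $j_a$, and let $P:=\prod_aP_{A_a}$. Then
$$\nabla^jP=\frac{j!}{\prod_aj_a!}\operatorname{Sym}\bigotimes_aA_a .$$

By the Leibniz rule, $\nabla^iP(x)$ is a sum of a bounded number of products $\bigotimes_a\nabla^{i_a}P_{A_a}(x)$, with permuted modes. A nonzero factor of order $r$ in such a product is the constant $\operatorname{Sym}A_a$, which is an average of elements of $V$. The other factors have order less than $r$. By Lemma 1, the product of their norms has bounded expectation. Therefore $\mathbb E_\pi\nabla^iP\in C\mathcal A_i$ for every $i$.

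The constant tensor $\nabla^jh$ is an absolutely convex combination of symmetrized atoms. Subtract from $h$ the corresponding combination of the polynomials $(\prod_aj_a!/j!)P$. The remainder has degree less than $j$, and its mean derivatives lie in $C\mathcal A_i$. The induction hypothesis applies to a constant multiple of it. ■

**Proof of Theorem 1.** Let $c_1:=\phi/(2L)$ and define $F(y):=\mathbb E_\pi f(x+c_1y)$. This is a multilinear polynomial of degree at most $m$, with $F(0)=1$. We show that it is nonnegative on $[-1,1]^p$.

Let $\bar x_i$ and $C_i$ be the mean and variance of $x_i:=\psi(Z_i)$ given $W$. Split $y$ into the corresponding blocks $y_i\in[-1,1]^L$. By Assumption 2, every factor of
$$\eta:=\prod_{i=1}^d\big(1+c_1y_i'C_i^{-1}(x_i-\bar x_i)\big)$$
is nonnegative. Given $W$, weighting by $\eta$ keeps the $x_i$ independent and moves their means to $\bar x_i+c_1y_i$. Since $f$ is affine in each $x_i$,
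$$\mathbb E[f(x+c_1y)\mid W]=f(\bar x+c_1y)=\mathbb E[\eta f(x)\mid W]\ge0 .$$

Thus Lemmas 2 and 4 apply to $F$, and $\nabla^jF(0)=c_1^j\mathbb E_\pi\nabla^jf$. In particular,
$$\|f\|_\nabla\lesssim1. \tag{A.32}$$
Moreover, there are tensors $S_j\in Ck^{8m}\mathcal A_j$ with $\|\mathbb E_\pi\nabla^jf-S_j\|\lesssim\ell_k/\sqrt k$. Symmetrizing them preserves both properties. Let $h$ be the polynomial with $\mathbb E_\pi\nabla^jh=S_j$. By Assumption 3, $\|f-h\|_{L_2(\pi)}\lesssim\ell_k/\sqrt k$.

By Lemma 5, $h$ lies in $\Lambda$ times the absolutely convex hull of $\mathcal P$, where $\Lambda\lesssim k^{8m}$. We use Maurey's sampling argument (Pisier, 1981). Write $h$ as the mean of a random element of $\pm\Lambda\mathcal P$, and average $k^{16m+1}$ independent copies. The mean squared $L_2(\pi)$ error is at most $C\Lambda^2k^{-16m-1}\lesssim1/k$. Some realization $g$ of the average satisfies this bound.

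The function $g$ has the form (2). Its factors of degree $r$ are among the $P_A$ with $A\in V$, so $k_1\lesssim k$. It has at most $mk^{16m+1}\le mk^{17m}$ factors of lower degree. When $r=1$ there are no factors of lower degree. The coefficients of $Q$ are at most $\Lambda$, and Lemma 1 bounds those of the factors. ■

### A.1.4 Proof of Theorem 2 and Corollary 1

**Lemma 6** *Let $\mathcal G$ be any countable family of bounded measurable functions with weights $\Delta\ge1$ that satisfy (4), and define $\hat\lambda$ as in Section 2.1. Under Assumption 1, if $n\ge2$, then for every $g\in\mathcal G$,*
$$n\mathcal R(\hat\lambda)\lesssim\|g-f^*\|_{L_1(\pi)}+\sqrt{\Delta(g)(n+\Delta(g))}+\sqrt n\log n .$$

**Proof.** Write $\|h\|_Z:=\int_0^1|h(Z(t))|dt$. By the definitions of $\delta$ and of the criterion,
$$\|\hat g-g\|_Z=\delta(\hat g,g)+\delta(g,\hat g)\le\operatorname{crit}(\hat g)+\operatorname{crit}(g)\le2\operatorname{crit}(g)+1 .$$
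Also, $\operatorname{crit}(g)\le\|g-f^*\|_Z+w(g)+\xi$, where
$$\xi:=\sup_h\Big(-\int_0^1s_{g,h}\,dM-w(h)\Big)_+ .$$
We have $\mathbb E\|g-f^*\|_Z=\|g-f^*\|_{L_1(\pi)}$, and Jensen's inequality bounds $\mathbb Ew(g)$. It remains to bound $\mathbb E\xi$.

Let $s$ be predictable with $|s|\le1$, and let $0<\theta\le1/2$. The stochastic exponential of $\theta\int s\,dM$ is a nonnegative local martingale, so its mean is at most one. Since $\log(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$, its terminal value is at least $\exp\{\theta\int_0^1s\,dM-\theta^2N(1)\}$. Hence
$$Y:=\sum_{h\in\mathcal G}\sum_{i\ge1}\exp\Big\{-\Delta(h)-i-2^{-i}\int_0^1s_{g,h}\,dM-4^{-i}N(1)\Big\}$$
has mean at most one. For all $h$ and $i$,
$$-\int_0^1s_{g,h}\,dM\le2^{-i}N(1)+2^i\big(\Delta(h)+i+\log Y\big).$$

Choose $i$ such that $2^{i-1}\le\sqrt{1+N(1)/\Delta(h)}<2^i$. Then $2^{-i}N(1)+2^i\Delta(h)\le w(h)$, so
$$\xi\lesssim\sqrt{1+N(1)}\,\big\{\log(e+N(1))+(\log Y)_+\big\}.$$
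The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\xi\lesssim\sqrt n\log n$. ■

**Proof of Theorem 2.** Let $k$ be the integer part of $\min\{(n/d^r)^{1/2},n^{1/(\gamma m+1)}\}$. Apply Theorem 1 to $f^*/n$, and multiply the approximation by $n$. All its coefficients are bounded by a power of $nd$. Rounding them with $b\lesssim\log nd$ gives an element $g\in\mathcal G$ and changes the function by at most one, uniformly. Hence $\|g-f^*\|_{L_1(\pi)}\lesssim n\ell_k/\sqrt k$.

By (3), $D\lesssim kd^r+k^\gamma d^{r-1}+k^{\gamma m}$. Each of the three terms is at most $n/k$. For the second, use $d^{r-1}\le n^{1-1/r}$ and $r(\gamma+1)\le\gamma m+1$. Thus $\Delta(g)\lesssim(n/k)\log nd$, and Lemma 6 gives
$$\mathcal R(\hat\lambda)\lesssim\frac{(\log nd)^{m/2}}{\sqrt k}\lesssim(\log nd)^{m/2}\left\{\left(\frac{d^r}n\right)^{1/4}+n^{-1/(2\gamma m+2)}\right\}.$$

The other term in $\rho$ matters only when $d^m\le n$. In that case take the $P_i$ to be the $p$ entries of $x$, with $k_2=0$ and $Q=f^*$. Then $D\lesssim d^m$. By (A.32) and Lemma 1, rounding with $b\lesssim\log nd$ again costs at most one. Lemma 6 gives $\mathcal R(\hat\lambda)\lesssim(d^m/n)^{1/2}\log nd$. ■

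**Proof of Corollary 1.** In the proof of Theorem 1, every factor lies in the unit ball of $\|\cdot\|_\nabla$. The degrees of the factors in each product sum to at most $m$.

Replace each factor by an element of a $k^{-C}$ net of that ball, within the polynomials of the same degree. Round the nonzero coefficients of $Q$ to multiples of $k^{-C}$. By Lemma 1, for $C$ large enough this changes $g$ by $O(k^{-1/2})$ in $L_2(\pi)$. A ball in dimension $s$ has an $\epsilon$ net with at most $(3/\epsilon)^s$ points, so (3) gives the covering bound.

Let $\mathcal G_k$ be the set of centers. Apply Lemma 6 to the functions $ig$, where $i,k\ge1$ are integers and $g\in\mathcal G_k$, with weights $1+\log|\mathcal G_k|+2\log(i+1)+2\log(k+1)$. Take $i=\lceil n\rceil$ and hold $k$ fixed. If $n/d^r\to\infty$, the limit superior of the risk is at most $C\ell_k/\sqrt k$, and $k$ is arbitrary. Necessity follows from Theorem 3. ■

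### A.1.5 Proof of Theorem 3

Let $\xi_i:=(\psi_1(Z_i)-\mathbb E_\pi\psi_1(Z_i))/2$. These variables are independent and centered, they lie in $[-1,1]$, and their variances are at least $\phi/4$.

Let $h$ be a multilinear polynomial on $\mathbb R^d$ of degree at most $m$, with coefficient norm $\|h\|$. Then $\|h(\xi)\|_{L_2}\asymp\|h\|$. Since $\xi$ is the conditional mean of a vector of uniform signs, Jensen's inequality and (A.1) give $\|h(\xi)\|_{L_4}\lesssim\|h\|$. By the Paley–Zygmund inequality,
$$\Pr(|h(\xi)|\ge c\|h\|)\ge c. \tag{A.33}$$

*A form of Assouad's argument* (see Tsybakov, 2009, Chapter 2). Let $\mathcal S$ contain at least 99% of the points of $\{-1,1\}^D$, where $D\lesssim n+d^r$. Suppose that $h_\sigma$, $\sigma\in\mathcal S$, are multilinear polynomials of degree at most $m$, with $h_\sigma(0)=1$ and $h_\sigma\ge1/2$ on the cube. Writing $d_H$ for the Hamming distance, suppose also that
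$$\|h_\sigma-h_{\sigma'}\|^2\ge\alpha^2d_H(\sigma,\sigma'),\qquad\|h_\sigma-h_{\sigma'}\|\le2\alpha\ \text{ if }d_H(\sigma,\sigma')=1,$$
where $n\alpha^2$ is below a small constant. We claim that the maximal risk over $f^*=nh_\sigma(\xi)$ is at least $c\alpha\sqrt D$.

Given $Z$, the process $N$ is Poisson. The Kullback–Leibler divergence between two neighbors is at most $2n\,\mathbb E_\pi(h_\sigma-h_{\sigma'})^2\lesssim n\alpha^2$. By Pinsker's inequality, we may assume that their total variation distance is at most $1/4$.

Let $\sigma$ be uniform on $\mathcal S$. In each direction, at least 98% of the edges of $\{-1,1\}^D$ have both ends in $\mathcal S$. Hence any estimator $\hat\sigma$ satisfies $\mathbb E\,d_H(\hat\sigma,\sigma)/D\ge1/3$.

By (A.33), Hoeffding's inequality and a union bound over pairs, if $n_Z\ge CD$, then with probability at least $0.99$,
$$\int_0^1|h_\sigma-h_{\sigma'}|(\xi(t))\,dt\ge c\|h_\sigma-h_{\sigma'}\|\qquad\text{for all }\sigma,\sigma'\in\mathcal S.$$
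Let $\hat\sigma$ index the intensity closest to $\tilde\lambda$ in $L_1(dt)$. On this event, the relative loss of $\tilde\lambda$ is at least
$$c\alpha\,d_H(\hat\sigma,\sigma)^{1/2}\ge c\alpha\sqrt D\;d_H(\hat\sigma,\sigma)/D.$$
Taking expectations proves the claim. We apply it to two families.

*First family.* Take $2r$ disjoint groups of $\lfloor d/m\rfloor$ variables, and let $D_0:=\lfloor d/m\rfloor^r$. Let $\varphi_1,\dots,\varphi_{D_0}$ be the monomials with one variable from each of the first $r$ groups. For $k\le D_0$, let $\chi_1,\dots,\chi_k$ be distinct monomials with one variable from each of the other $r$ groups.

For $\sigma\in\{-1,1\}^{k\times D_0}$, let $h_\sigma$ be the multilinear polynomial that agrees on $\{-1,1\}^d$ with
$$\frac12+\frac1{4k}\sum_{a=1}^k\Big(\chi_a+D_0^{-1/2}\sum_{i=1}^{D_0}\sigma_{ai}\varphi_i\Big)^2 .$$
It has mean one and degree at most $2r$, and it is at least $1/2$ on the cube. The coefficient of $\chi_a\varphi_i$ is $\sigma_{ai}/(2k\sqrt{D_0})$. Factoring a difference of two squares shows that one sign change moves $h_\sigma$ by at most $2/(k\sqrt{D_0})$.

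The conditions therefore hold with $\alpha=1/(k\sqrt{D_0})$, $D=kD_0$ and $k=\lceil C(n/D_0)^{1/2}\rceil$, provided that $k\le D_0$. The resulting bound is
$$ck^{-1/2}\gtrsim\min\{1,(d^r/n)^{1/4}\}.$$
If $k>D_0$, then $n\gtrsim d^{3r}$. In that case $(d^r/n)^{1/4}\lesssim n^{-1/6}\le n^{-1/(2m+2)}$, and this family is not needed.

*Second family.* Let $k:=\min\{\lfloor d/m\rfloor,\lceil n^{1/(m+1)}\rceil\}$, and take $m$ disjoint groups $y^1,\dots,y^m$ of $k$ variables. For a sign array $\sigma$ with $D=k^m$ entries, put
$$h_\sigma:=1+\alpha\sum_{i_1,\dots,i_m}\sigma_{i_1\dots i_m}y^1_{i_1}\cdots y^m_{i_m},\qquad\alpha:=c\min\{k^{-(m+1)/2},n^{-1/2}\}.$$
By Hoeffding's inequality and a union bound over the $2^{mk}$ corners, the sum is at most $Ck^{(m+1)/2}$ in absolute value on the whole cube for 99% of the arrays. For these arrays, $h_\sigma\ge1/2$. The resulting bound is
$$c\alpha k^{m/2}\gtrsim\min\{n^{-1/(2m+2)},(d^m/n)^{1/2}\}.$$

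The larger of the two bounds gives the theorem. ■

### A.1.6 Proof of Proposition 1

Condition on $\nu:=N(1)$, and note that $\nu/n\to1$ in probability and $d\to\infty$. The values $X_1,\dots,X_\nu$ of $x$ at the events, taken in random order, are independent and uniform on $\{-1,1\}^d$. The minimizer of (10) is a projection onto a closed convex cone in $L_2(\pi)$. Hence, for every nonzero $f$ in the cone,
$$\|\check f\|_{L_2(\pi)}\ge\frac{\sum_if(X_i)}{\|f\|_{L_2(\pi)}}. \tag{A.34}$$

Let $K(x,\tilde x):=\langle x,\tilde x\rangle^{2r}/d^r$. For fixed $\tilde x$, this is nonnegative and agrees on $\{-1,1\}^d$ with an element of $\mathcal M_m$. Its mean $\mu$ and its second moment are bounded and do not depend on $\tilde x$. Define
$$f(x):=\sum_{i=1}^\nu\{K(X_i,x)-\mu\}+C_0\sqrt{\nu d}.$$

For independent and identically distributed nonnegative $Y_i$, we have $\Pr(\sum_{i\le\nu}(Y_i-\mathbb EY_i)<-s)\le\exp\{-s^2/(2\nu\mathbb EY_1^2)\}$. A union bound over the $2^d$ points shows that, for $C_0$ large enough, $f\ge0$ with probability going to one. On that event, (A.1) gives
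$$\|f\|_{L_2(\pi)}\lesssim\mathbb E_\pi f=C_0\sqrt{\nu d}.$$

Next, $K(X_i,X_i)=d^r$, and the variables $K(X_i,X_{i'})-\mu$, $i<i'$, are centered and uncorrelated. Therefore $\sum_if(X_i)\ge\nu d^r-O_P(\nu)$. By (A.34) and (A.1), with probability going to one,
$$\|\check f\|_{L_1(\pi)}\gtrsim\|\check f\|_{L_2(\pi)}\gtrsim\sqrt{nd^{2r-1}} .$$
Dividing by $n$ proves the proposition. ■
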